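# Optimal evaluation complexity of derivative-free methods for the second-order cone complementarity problem under the uniform Jordan P-property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the mapping are needed to solve a second-order cone complementarity problem (SOCCP) to residual $\varepsilon$. The mapping is assumed to have the uniform Jordan P-property and to be Lipschitz continuous together with its derivatives of order less than $p$. Monotonicity is not assumed. For a fixed cone, the order in $\varepsilon$ depends only on $p$ and on the number $k$ of non-polyhedral blocks. For $k=0$, $k=1$ and $k\ge2$ it is $\log(1/\varepsilon)$, $\log^2(1/\varepsilon)$ and $\varepsilon^{-(k-1)}$ if $p=1$, and $\log\log(1/\varepsilon)$, $\log(1/\varepsilon)$ and $\varepsilon^{-(k-1)/p}$ if $p\ge2$. One deterministic derivative-free method attains all these bounds; arithmetic between evaluations is not counted. The matching lower bounds hold when the P-modulus is small enough and the Lipschitz bound is large enough, even for randomized methods that use derivatives of every order. When $k$ is part of the input, finding an approximate solution is PPAD-hard already for affine mappings with the uniform Jordan P-property.

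**Keywords:** second-order cone complementarity problem; uniform Jordan P-property; derivative-free methods; evaluation complexity; linear convergence

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle\zeta,F(\zeta)\rangle=0,\tag{1}$$

where $n_1+\cdots+n_m=n$ and

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m},\qquad \mathcal K^{n_i}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid x_1\ge\|x_2\|\}.\tag{2}$$

A block is polyhedral exactly when $n_i\le2$. We denote by $k$ the number of blocks with $n_i\ge3$, and list these blocks first.

Pan and Chen [18] proposed a derivative-free descent method for (1), based on the Fischer–Burmeister (FB) merit function $\Psi_{\rm FB}$ studied in [4]. Their global convergence theorem uses monotonicity together with the uniform Jordan P-property, and their linear rate uses strong monotonicity. Their bound on the rate deteriorates with the block sizes, which led them to conclude that the rate depends on the structure of $\mathcal K$. This raises two questions. What can a derivative-free method achieve under the uniform Jordan P-property without monotonicity? And which feature of $\mathcal K$ limits the rate of every method?

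The Jordan P-properties were introduced by Gowda, Sznajder and Tao [13] and by Tao and Gowda [20] as counterparts of P-matrices and P-functions. They give existence of solutions but, in contrast with the orthant case, not uniqueness. Algorithmic work on non-monotone problems has therefore used other conditions, such as the Cartesian P-properties [6,17] and the condition of Chua and Yi [8]. We know of no earlier complexity analysis of the non-linear problem under the uniform Jordan P-property itself.

In this article we answer both questions in terms of the number of evaluations of $F$. Suppose that $F$ has the uniform Jordan P-property, and that $F$ and its derivatives of order less than $p$ are globally Lipschitz continuous. Define $R_{k,p}(\varepsilon)$ by the following table.

| | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|
| $p=1$ | $\log(1/\varepsilon)$ | $\log^2(1/\varepsilon)$ | $\varepsilon^{-(k-1)}$ |
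| $p\ge2$ | $\log\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ | $\varepsilon^{-(k-1)/p}$ |

We give a derivative-free method that reaches residual $\varepsilon$ with $O(R_{k,p}(\varepsilon))$ evaluations (Theorem 4.1). We also prove that no method improves this order, provided the P-modulus is small enough and the Lipschitz bound large enough (Theorem 5.1). Thus the optimal order is governed by the number of non-polyhedral blocks and not by their sizes.

For example, let $p=2$. On a single cone $\mathcal K^n$, $O(n\log(1/\varepsilon))$ evaluations suffice, with a constant independent of $n$. On $\mathcal K^3\times\mathcal K^3$, every method needs $\Omega(\varepsilon^{-1/2})$ evaluations in the worst case. Our upper bounds count evaluations only. When $k$ is part of the input there is also a computational obstruction, even for affine $F$ (Theorem 6.1).

The proofs rest on two observations. First, the normal map of (1) has a Lipschitz inverse once one angle is fixed in each non-polyhedral block. This leaves a search in $k$ dimensions. Second, any $k$-dimensional discrete Brouwer problem can be encoded in $k$ such blocks without violating the uniform Jordan P-property.

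The other tools come from fixed point computation. The exponent $k-1$ for Brouwer's problem is due to Hirsch, Papadimitriou and Vavasis [14] for $k=2$ and to Chen and Deng [5] in general. We use the randomized lower bound of Chen and Teng [7]. Computing a degree from samples, and bisecting according to it, are known ideas [3,5]. For $k=p=1$ we hide a binary search along an unknown curve, as Etessami et al. [10] did for Tarski fixed points. An $O(\log^2(1/\varepsilon))$ upper bound for planar equations with one monotonicity condition appears in [15].

Below, $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map, and $e^j$ is the $j$th unit vector. We write $z_+$ for the projection of $z$ onto $\mathcal K$, and $z_-:=(-z)_+=z_+-z$. The subscript $i$ refers to the blocks in (2).

## 2. Preliminaries

For $x=(x_1,x_2)$ and $y=(y_1,y_2)$ in one block, the Jordan product and the larger spectral value are

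$$x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2),\qquad\lambda_2(x)=x_1+\|x_2\|.$$

The function $\lambda_2$ is sublinear. Part (a) of the next lemma follows from the Cauchy–Schwarz inequality. For parts (b) and (c), see [12].

**Lemma 2.1**

(a) *In one block, $\langle x,y\rangle\le\lambda_2(x\circ y)\le2\|x\|\|y\|$ and $\lambda_2(-x\circ x)\le0$.*

(b) *For every $z\in\mathbb R^n$ and every $i$, $(z_+)_i\circ(z_-)_i=0$.*

(c) *In one block, if $z_1=\tau\|z_2\|$ with $|\tau|<1$, then*
$$z_+=\tfrac{1+\tau}{2}(\|z_2\|,z_2),\qquad z_-=\tfrac{1-\tau}{2}(\|z_2\|,-z_2).$$

**Definition 2.1** Let $p\ge1$ be an integer and let $\rho,L>0$.

(a) $F$ has the *uniform Jordan P-property* with modulus $\rho$ if, for all $\zeta,\xi\in\mathbb R^n$,
$$\max_{1\le i\le m}\lambda_2\big[(\zeta_i-\xi_i)\circ(F_i(\zeta)-F_i(\xi))\big]\ge\rho\|\zeta-\xi\|^2.\tag{3}$$

(b) $\mathcal F_p(\rho,L)$ is the class of $C^{p-1}$ mappings satisfying (3) for which $\|F(0)\|\le L$ and $F,DF,\dots,D^{p-1}F$ are Lipschitz continuous with constant $L$.

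(c) A point $\zeta$ is an *$\varepsilon$-solution* if $\|\zeta-(\zeta-F(\zeta))_+\|\le\varepsilon$.

Bi, Pan and Chen [2] proved that the residual in (c) and $\Psi_{\rm FB}(\zeta)^{1/2}$ bound each other up to constant factors. Hence the orders $R_{k,p}$ are the same for the stopping rule $\Psi_{\rm FB}(\zeta)\le\varepsilon^2$.

We work with Robinson's normal map [19] and its shifts,

$$H(z):=F(z_+)-z_-,\qquad H_\mu(z):=H(z)-\mu H(0)\quad(0\le\mu\le1).$$

For $F\in\mathcal F_p(\rho,L)$, the map $H$ has Lipschitz constant $L+1$, and $H(0)=F(0)$.

**Lemma 2.2** *Let $F\in\mathcal F_p(\rho,L)$. If $\|H(z)\|\le\varepsilon$, then $z_+$ is an $\varepsilon$-solution. If $\zeta$ is an $\varepsilon$-solution and $z=\zeta-F(\zeta)$, then $\|z_+-\zeta\|\le\varepsilon$ and $\|H(z)\|\le(L+1)\varepsilon$.*

*Proof* The first claim follows from $z_+-F(z_+)=z-H(z)$ and the non-expansiveness of the projection. For the second, note that $H(z)=F(z_+)-F(\zeta)-(z_+-\zeta)$. ∎

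**Lemma 2.3** *Let $F\in\mathcal F_p(\rho,L)$. On any ball of radius $r$ one can construct a continuous $\widehat F$ such that*

(a) *$\|\widehat F-F\|\le\delta$, for any given $\delta>0$, using at most $(1+2Lr/\delta)^n$ evaluations;*

(b) *$\|\widehat F-F\|\le Lr^p$, if $p\ge2$, using $\binom{n+p-1}{p-1}$ evaluations.*

*Proof* (a) Evaluate $F$ on a maximal $(\delta/L)$-separated subset of the ball. Combine the values by a partition of unity subordinate to the open balls of radius $\delta/L$ about these points. A volume comparison gives the count.

(b) Let $c$ be the centre. Interpolate $F$ by a polynomial of degree less than $p$ at the points $c+\eta\alpha$, where $\alpha\in\mathbb Z_+^n$ and $|\alpha|<p$. The Taylor polynomial of degree $p-1$ at $c$ has error at most $Lr^p/2$ on the ball and $O(\eta^p)$ at the nodes. The Lagrange basis polynomials are $O((1+r/\eta)^{p-1})$ on the ball. So the two polynomials differ there by $O(\eta(\eta+r)^{p-1})$, uniformly over the class, and it suffices to take $\eta$ small. ∎

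We use the standard properties of the Brouwer degree, including homotopy invariance on open subsets of $\mathbb R^n\times[0,1]$; see [11,16]. The lower bound for $k\ge2$ needs the following result.

**Lemma 2.4** [7, Theorem 2.2] *Fix $k\ge2$ and let $M$ be large. Consider the maps $v:\{1,\dots,M\}^k\to\{0,\pm e^1,\dots,\pm e^k\}$ such that $r+v(r)\in\{1,\dots,M\}^k$ for all $r$, and $\|v(r)-v(r')\|_\infty\le1$ whenever $\|r-r'\|_\infty\le1$. Each such map has a zero. Any randomized algorithm that finds a zero needs $\Omega(M^{k-1})$ expected evaluations of $v$ in the worst case.*

## 3. Some properties of the normal map

Throughout this section $F\in\mathcal F_p(\rho,L)$. For $\theta\in[0,1]^k$, define the *slice*

$$S(\theta):=\{z\in\mathbb R^n\mid\langle z_i,e^1\rangle=\|z_i\|\cos(\pi\theta_i),\ i=1,\dots,k\},$$

and put $S(E):=\bigcup_{\theta\in E}S(\theta)$. This set is closed when $E$ is compact. For given $z$, the condition $z\in S(\theta)$ determines $\theta_i$ if $z_i\ne0$ and leaves it free otherwise. Hence $\{\theta\mid z\in S(\theta)\}$ is non-empty and connected, and $0$ belongs to every slice. If $k=0$, then $[0,1]^k$ is a point with empty boundary, and its slice is $\mathbb R^n$.

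**Lemma 3.1** *Let $z,z'\in S(\theta)$, $u=z_+-z'_+$ and $v=z_--z'_-$. Then $\lambda_2(u_i\circ v_i)\le0$ for all $i$.*

*Proof* There are three cases.

*Case 1* $i>k$. For $n_i=1$ the claim holds because $z_+$ is non-decreasing and $z_-$ is non-increasing in $z$. For $n_i=2$, the coordinates $x_1\pm x_2$ make the product and the projection componentwise and turn $\lambda_2$ into the maximum. The same argument then applies.

*Case 2* $i\le k$ and $\theta_i\notin(1/4,3/4)$. Then $z_i,z_i'$ both lie in $\mathcal K^{n_i}$ or both lie in $-\mathcal K^{n_i}$. So $v_i=0$ or $u_i=0$.

*Case 3* $i\le k$ and $\theta_i\in(1/4,3/4)$. Lemma 2.1(c) applies to both points with the same $\tau=\cot(\pi\theta_i)$. It gives $u_i=\frac{1+\tau}2(\alpha,w)$ and $v_i=\frac{1-\tau}2(\alpha,-w)$, where $|\alpha|\le\|w\|$ by the triangle inequality. Therefore
$$u_i\circ v_i=\tfrac{1-\tau^2}{4}\,(\alpha^2-\|w\|^2,\ 0),$$
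and the claim follows. ∎

Set
$$\kappa:=1+2(L+1)/\rho,\qquad A:=15\kappa^2(L+1)^2.$$

**Proposition 3.1**

(a) *If $z,z'$ lie in a common slice, then $\|z-z'\|\le\kappa\|H(z)-H(z')\|$. In particular, $\|z\|\le\kappa\|H(z)-H(0)\|$ for all $z$.*

(b) *Let $0<h\le1$, $z\in S(\theta)$, $z'\in S(\theta')$ and $\mu,\mu'\in[0,1]$. If*
$$\|(\theta,\mu)-(\theta',\mu')\|_\infty\le2h,\qquad\|H_\mu(z)\|\le h,\qquad\|H_{\mu'}(z')\|\le h,$$
*then $\|z-z'\|<Ah$.*

(c) *The only zero of $H_1$ is the origin, and its local degree is $1$.*

*Proof* (a) Take $u,v$ as in Lemma 3.1 and let $w=H(z)-H(z')$. Then $F(z_+)-F(z'_+)=v+w$. By (3) and Lemmas 2.1(a) and 3.1,
$$\rho\|u\|^2\le\max_i\big[\lambda_2(u_i\circ v_i)+\lambda_2(u_i\circ w_i)\big]\le2\|u\|\|w\|.$$
Since $z-z'=u-v$ and $\|v\|\le L\|u\|+\|w\|$, the first inequality follows. The second is the case $z'=0$.

(b) Put $\Lambda=\kappa(L+1)$. Part (a) gives $\|z'\|\le\Lambda$, and we also have $\|H(z)-H(z')\|\le2(L+1)h$. For $i\le k$, write $z'_i=\|z_i'\|(\cos\pi\theta_i',\ \omega_i\sin\pi\theta_i')$ with a unit vector $\omega_i$. Replacing $\theta'$ by $\theta$ gives $z''\in S(\theta)$ with $\|z''-z'\|\le2\pi\Lambda h$. Applying (a) to $z$ and $z''$, we get
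$$\|z-z'\|\le\kappa\|H(z)-H(z')\|+(1+\Lambda)\|z''-z'\|\le(2+4\pi)\Lambda^2h<Ah.$$

(c) For $t\in[0,1]$, the maps
$$z\mapsto(1-t)(F(z_+)-F(0))+tz_+-z_-$$
join $H_1$ to the identity. Suppose that $z$ is a zero for some $t<1$, and put $x=z_+$. By Lemma 2.1(b),
$$(1-t)\,x_i\circ(F_i(x)-F_i(0))=-t\,x_i\circ x_i\quad\text{for all }i.$$
Lemma 2.1(a) and (3) force $x=0$, and then $z_-=0$. So the origin is the only zero throughout the homotopy. ∎

Let $Q\subseteq[0,1]^k$ be a closed box of full dimension, and let $\Omega(Q):=S(Q)\setminus S(\partial Q)$. This set consists of the points whose first $k$ blocks are non-zero and whose parameter $\theta$ lies in the interior of $Q$. It is open, and its boundary lies in $S(\partial Q)$.

Suppose that $H$ has no zero in $S(\partial Q)$. By Proposition 3.1(a), the degree of $H$ on the intersection of $\Omega(Q)$ with a large ball is independent of the ball. We call it $\operatorname{ind}(Q)$. If a hyperplane section $E$ splits $Q$ into boxes $Q',Q''$ and $S(E)$ also contains no zero, then

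$$\operatorname{ind}(Q)=\operatorname{ind}(Q')+\operatorname{ind}(Q'').\tag{4}$$

## 4. A derivative-free method and its complexity

The method searches the parameter cube $[0,1]^k$. By Proposition 3.1(b), the points of small residual over a small subcube lie in one small ball of $\mathbb R^n$. A single local model therefore serves the whole subcube.

We first fix the scales. If $p=1$, let $B=1/2$. If $p\ge2$, let $B$ be the least power of two with $B\ge2L(2A)^p$. Put $h_0=\min\{1/4,B^{-2}\}$, and let $h_*$ be the largest power of two with $h_*\le h_0$ and $Bh_*^p\le\varepsilon$. Define
$$h_{j+1}=\max\{Bh_j^p,h_*\}$$
until $h_J=h_*$, and set $h_{J+1}=Bh_J^p$. All these numbers are powers of two. They satisfy $Bh_j^p\le h_{j+1}\le h_j/2$ and $h_{J+1}\le\varepsilon$.

A *cell of level $j$* is a closed dyadic subcube of $[0,1]^k$ with side $h_j$. For $k=0$ there is one cell of each level. To *mark* a cell $C$ of level $j$ with *centre* $c\in\mathbb R^n$ means to build a continuous model $\widehat H_C$ with

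$$\|\widehat H_C-H\|\le h_{j+1}/2\quad\text{on }U_C:=\{z\mid\|z-c\|<2Ah_j\}.\tag{5}$$

For this we apply Lemma 2.3 on the ball of radius $2Ah_j$ about $c_+$, and put $\widehat H_C(z)=\widehat F(z_+)-z_-$. The cost is at most $\nu$ evaluations, where

$$\nu:=(1+16AL)^n\ \text{ if }p=1,\qquad\nu:=\binom{n+p-1}{p-1}\ \text{ if }p\ge2.\tag{6}$$

Each cell is marked at most once, and its model is kept.

**Procedure Scan($E$).** For $j=0,\dots,J-1$ in turn, consider each marked cell $C$ of level $j$ and each unmarked cell $C'\subseteq C$ of level $j+1$ that meets $E$. If some $z\in U_C\cap S(C')$ satisfies $\|\widehat H_C(z)\|\le h_{j+1}/2$, mark $C'$ with centre $z$. Finally, if some marked cell $C$ of level $J$ has a point $z\in U_C$ with $\|\widehat H_C(z)\|\le h_{J+1}/2$, stop the whole algorithm and return $z_+$.

**Algorithm 4.1**

*Step 0.* Evaluate $H(0)$. Divide the cube $[0,1]^{k+1}$ of pairs $(\theta,\mu)$ into closed cubes of side $h_0$. These are marked in the same way as cells of level $0$. Mark all cubes that meet $\{\mu=1\}$, with centre $0$.

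*Step 1.* Suppose that an unmarked cube $\Delta'$ meets a marked cube $\Delta$, and that
$$\|\widehat H_\Delta(z)-\mu H(0)\|\le h_0/2\quad\text{for some }(\theta,\mu)\in\Delta',\ z\in U_\Delta\cap S(\theta).$$
Then mark $\Delta'$ with centre $z$. Repeat this as long as possible. Let $\mathcal A$ be the set of cells $C$ of level $0$ for which $C\times[0,h_0]$ is marked. Regard each of them as marked, with the centre and model of that cube.

*Step 2.* Run Scan($\partial C$) for every $C\in\mathcal A$. Choose $Q\in\mathcal A$ with $\operatorname{ind}(Q)\ne0$.

*Step 3.* While $Q$ is not a cell of level $J$, halve a longest side of $Q$ by a hyperplane section $E$, run Scan($E$), and replace $Q$ by a half with non-zero index.

*Step 4.* Run Scan($Q$).

By (5), the centre $c$ of a marked cube $\Delta$ satisfies $c\in S(\theta)$ and $\|H_\mu(c)\|\le h_0$ for some $(\theta,\mu)\in\Delta$. Likewise, the centre of a marked cell $C$ of level $j\ge1$ lies in $S(C)$ and satisfies $\|H(c)\|\le h_j$. Thus Proposition 3.1(b) gives, for every marked cell $C$ of level $j\ge0$ with centre $c$,

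$$z\in S(C),\quad\|H(z)\|\le h_j\quad\Longrightarrow\quad\|z-c\|<Ah_j.\tag{7}$$

The next two lemmas show that Steps 2 and 3 can be carried out.

**Lemma 4.1** *If $H$ has no zero in $S(\partial C)$ for any $C\in\mathcal A$, then $\sum_{C\in\mathcal A}\operatorname{ind}(C)=1$.*

*Proof* The set $Z=\{(z,\mu)\in\mathbb R^n\times[0,1]\mid H_\mu(z)=0\}$ is compact by Proposition 3.1(a). Let $Z'$ consist of those $(z,\mu)\in Z$ for which the connected set $\{(\theta,\mu)\mid z\in S(\theta)\}$ meets a marked cube. Define $Z''$ in the same way with unmarked cubes. Both sets are compact, and they cover $Z$.

Suppose that $(z,\mu)\in Z'\cap Z''$. By connectedness, some $(\theta,\mu)$ with $z\in S(\theta)$ lies both in a marked cube $\Delta$ and in an unmarked cube $\Delta'$. Proposition 3.1(b) gives $z\in U_\Delta$. By (5), Step 1 would then have marked $\Delta'$. Hence $Z'\cap Z''=\emptyset$.

Choose a bounded, relatively open neighbourhood of $Z'$ in $\mathbb R^n\times[0,1]$ whose closure misses $Z''$. The degree of $H_\mu$ on its section at $\mu$ is constant. At $\mu=1$ it equals $1$, by Proposition 3.1(c). At $\mu=0$ the section contains exactly the zeros of $H$ in $\bigcup_{C\in\mathcal A}S(C)$. These lie in the disjoint open sets $\Omega(C)$, so the result follows by additivity. ∎

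**Lemma 4.2** *Let $C_0\in\mathcal A$, and suppose that the algorithm has not stopped.*

(a) *If $E\subseteq C_0$ has been scanned, then $H$ has no zero in $S(E)$.*

(b) *If $Q\subseteq C_0$ is a box whose boundary is covered by scanned subsets of $C_0$, then $\operatorname{ind}(Q)$ is determined by the models already built.*

*Proof* For a marked cell $C$ of level $j$, define the open set
$$V_C:=\{z\in U_C\mid\|\widehat H_C(z)\|>h_{j+1}/2\}.$$
By (5), $\langle\widehat H_C(z),H(z)\rangle>0$ on $V_C$. We claim that these sets cover $S(E)\cap U_{C_0}$ whenever $E\subseteq C_0$ has been scanned.

Suppose that $z\in S(\theta)\cap U_{C_0}$, with $\theta\in E$, lies in none of them. Choose cells $C_0\supseteq C_1\supseteq\cdots\supseteq C_J$ of successive levels that contain $\theta$. If $C_j$ is marked and $z\in U_{C_j}$, then $\|\widehat H_{C_j}(z)\|\le h_{j+1}/2$. For $j<J$ it follows that $C_{j+1}$ is marked and that $\|H(z)\|\le h_{j+1}$, so $z\in U_{C_{j+1}}$ by (7). By induction we reach $j=J$, where Scan($E$) would have stopped. This proves the claim.

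(a) A zero in $S(E)$ lies in $U_{C_0}$ by (7). It therefore lies in some $V_C$, which is impossible.

(b) Let $c$ be the centre of $C_0$, and let $W=\Omega(Q)\cap\{z\mid\|z-c\|<Ah_0\}$. By (7), $\operatorname{ind}(Q)$ is the degree of $H$ on $W$. A point of $\partial W$ lies either in $S(\partial Q)\cap U_{C_0}$, or in $S(Q)$ at distance $Ah_0$ from $c$. In the second case $\|H(z)\|>h_0$ by (7), so $z\in V_{C_0}$. Hence the sets $V_C$ cover $\partial W$. Put
$$\widetilde H(z):=\sum_C\operatorname{dist}(z,\mathbb R^n\setminus V_C)\,\widehat H_C(z),$$
where each term is zero outside $V_C$. This continuous map is built from the models alone, and $\langle\widetilde H,H\rangle>0$ on $\partial W$. So $\widetilde H$ and $H$ have the same degree on $W$. ∎

**Theorem 4.1** *Let $F\in\mathcal F_p(\rho,L)$ and $0<\varepsilon\le1/16$. Algorithm 4.1 is well defined. It returns an $\varepsilon$-solution after at most*
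$$c(k,p,\rho,L)\;\nu\;R_{k,p}(\varepsilon)$$
*evaluations of $F$, where $\nu$ is given by (6) and $c(k,p,\rho,L)$ depends only on its four arguments. In particular, $\nu=n+1$ when $p=2$.*

*Proof* A returned point is an $\varepsilon$-solution by (5) and Lemma 2.2. Lemmas 4.1 and 4.2, together with (4), show that the choices in Steps 2 and 3 exist and need no further evaluations. If Step 4 is reached, then $\operatorname{ind}(Q)\ne0$, so $S(Q)$ contains a zero of $H$. By Lemma 4.2(a), Scan($Q$) must stop.

It remains to count the models. In this count all constants depend only on $k,p,\rho,L$. Steps 0 and 1 build at most $h_0^{-(k+1)}=O(1)$ models. Every marked cell of level $j\ge1$ meets a scanned set.

Let $k\ge1$. The sets scanned in Step 2 meet $O(h_j^{1-k})$ cells of level $j$. In Step 3, for each power of two $w$, at most $k$ sections are made while the longest side of $Q$ equals $w$. If $w>h_j$, each of them meets at most $2(w/h_j+2)^{k-1}$ cells of level $j$. Once $w\le h_j$, all the remaining scanned sets lie in one cell of level $j$, so together they meet at most $3^k$ such cells. Summing over $w$, and including the trivial case $k=0$, we find that the number of marked cells of level $j$ is

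$$1\ \ (k=0),\qquad O(\log(1/h_j))\ \ (k=1),\qquad O(h_j^{1-k})\ \ (k\ge2).\tag{8}$$

Now sum (8) over $j\le J$, using $1/h_J=O(\varepsilon^{-1/p})$. For $k\ge2$ the sum is $O(h_J^{1-k})=O(\varepsilon^{-(k-1)/p})$. For $p=1$ we have $J=O(\log(1/\varepsilon))$, which gives the bounds for $k=0$ and $k=1$. For $p\ge2$, the choice of $h_0$ yields $h_{j+1}\le h_j^{3/2}$ for $j\le J-2$. Hence
$$J=O(\log\log(1/\varepsilon))\quad\text{and}\quad\sum_{j\le J}\log(1/h_j)=O(\log(1/\varepsilon)).$$
Each model costs at most $\nu$ evaluations, and the theorem follows. ∎

**Remark 4.1**

(a) The searches over the models and the degree computations require no evaluations of $F$. We make no claim that they are computationally cheap.

(b) The block sizes enter the bound only through $\nu$. The total number of blocks can enter through $L/\rho$, since testing (3) on a difference with equal block norms gives $\rho\le2L/\sqrt m$.

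## 5. Lower bounds

In this section a *query* returns the value and all derivatives of $F$ at a point. Constants may depend on $\mathcal K$ and $p$. We write $\|f\|_{C^p}$ for the largest supremum norm of $f$ and its partial derivatives of order at most $p$.

We first show that a rather general system of $2k$ equations can be placed inside (1).

**Proposition 5.1** *Let $k\ge1$. There are positive constants $\eta_0,\rho_0,L_0,\varepsilon_0,c_0$ and a smooth map $\zeta\mapsto(s,t)\in\mathbb R^k\times\mathbb R^k$ with the following property. Let $f:\mathbb R^2\to\mathbb R$ and $g:\mathbb R^{2k}\to\mathbb R^k$ be smooth, with $\|f\|_{C^p},\|g\|_{C^p}\le\eta_0$ and*
$$s_i\,g_i(s,t)\ge0\quad\text{whenever }|s_i|\ge1/4.\tag{9}$$
*Then there is a smooth $F\in\mathcal F_p(\rho_0,L_0)$ such that*

(a) *$F(\zeta)$ is a fixed smooth function of $\zeta$, of the numbers $f(s_i,t_i)$ and of $g(s,t)$;*

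(b) *for $\varepsilon\le\varepsilon_0$, every $\varepsilon$-solution satisfies $|t_i-f(s_i,t_i)|\le c_0\varepsilon$ and $|g_i(s,t)|\le c_0\varepsilon$ for all $i\le k$.*

*Proof* Write a vector in a block $i\le k$ as $(\frac{a+d}2,\frac{a-d}2,b)$ with $b\in\mathbb R^{n_i-2}$, and denote it by $[a,b,d]$. The cone is then given by $a,d\ge0$ and $ad\ge\|b\|^2$. Moreover, $\lambda_2([a,b,d])\ge d$ and

$$[a,b,d]\circ[a',b',d']=\Big[aa'+\langle b,b'\rangle,\ \tfrac{(a+d)b'+(a'+d')b}{2},\ dd'+\langle b,b'\rangle\Big].\tag{10}$$

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]\times[\frac12,2]$ and has compact support in $(-\frac34,\frac34)\times(\frac14,3)$. Put
$$\chi_0(s,d):=\chi(2s,d),\qquad\Gamma(s,d):=\frac{(1+s)^2}{d}-\frac{(1-s)d}{1+s}.$$
For $\zeta_i=[a_i,b_i,d_i]$, let
$$s_i:=\langle b_i,e^1\rangle-1,\qquad t_i:=\chi(s_i,d_i)(s_i^2+d_i^2-1).$$
Define $F_i(\zeta)=\zeta_i$ for $i>k$. For $i\le k$, define

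$$F_i(\zeta):=\Big[a_i-(\chi_0\Gamma)(s_i,d_i)+g_i(s,t),\ \ b_i-2e^1,\ \ d_i-\frac{\chi(s_i,d_i)}{d_i}f(s_i,t_i)\Big],\tag{11}$$

where products with a cut-off are extended by zero. Property (a) is clear. Take $\eta_0\le1/50$. Then $F(0)$ and the derivatives of $F$ of orders $1,\dots,p$ are bounded by a constant $L_0$.

We next verify (3). Let $u=\zeta-\xi$ and $v=F(\zeta)-F(\xi)$. Let $\omega$ collect the $b$- and $d$-coordinates of $u_1,\dots,u_k$ and the blocks $u_{k+1},\dots,u_m$. Since $F(\zeta)-\zeta$ does not depend on any $a_i$, we have $\|v-u\|\le c_1\|\omega\|$ for a constant $c_1$. Put $\Sigma=\sum_i\lambda_2(u_i\circ v_i)$. Use the last coordinate in (10) for $i\le k$, and Lemma 2.1(a) for $i>k$. For small $\eta_0$ this gives
$$\Sigma\ge(1-O(\eta_0))\|\omega\|^2\ge\tfrac12\|\omega\|^2.$$
Lemma 2.1(a) also gives
$$\Sigma\ge\langle u,v\rangle\ge\tfrac12\|u\|^2-\tfrac12c_1^2\|\omega\|^2.$$
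Hence $(1+c_1^2)\Sigma\ge\|u\|^2/2$, and (3) holds with

$$\rho_0=\frac1{2m(1+c_1^2)}.\tag{12}$$

It remains to prove (b). Let $\zeta$ be an $\varepsilon$-solution, and put $z=\zeta-F(\zeta)$, $x=z_+$ and $y=z_-$. By Lemma 2.2, $x=\zeta+O(\varepsilon)$ and $y=F(x)+O(\varepsilon)$. By Proposition 3.1(a), $x$ and $y$ are bounded by a constant. As $s,t,f,g$ are Lipschitz continuous, it suffices to prove (b) at $x$.

Fix $i\le k$, write $x_i=[a,b,d]$ and $y_i=[a',b',d']$, and drop the index from $s_i,t_i$. From (11),
$$b-b'=2e^1+O(\varepsilon),\qquad d'=d-\chi f/d+O(\varepsilon),$$
where $|\chi f/d|\le16\eta_0d\le d/2$. For small $\varepsilon$ we also have $ad+a'd'\ge\|b\|^2+\|b'\|^2\ge1$. It follows that $d$ and $d'$ are both bounded away from zero.

By Lemma 2.1(b), the product (10) vanishes. So $b$ and $b'$ point in opposite directions, and
$$\|b\|\|b'\|=dd'=aa'.$$
In particular, $\|b\|$ and $\|b'\|$ are bounded away from zero, and the cone inequalities are tight: $ad=\|b\|^2$ and $a'd'=\|b'\|^2$. The relation $b-b'=2e^1+O(\varepsilon)$ now yields
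$$\|b\|=1+s+O(\varepsilon),\qquad\|b'\|=1-s+O(\varepsilon).$$
Thus $1+s$ is bounded away from zero, $dd'=1-s^2+O(\varepsilon)$, and
$$a-a'=\frac{\|b\|^2}{d}-\frac{\|b'\|\,d}{\|b\|}=\Gamma+O(\varepsilon).$$
Comparing these relations with (11), we obtain

$$\bar t:=s^2+d^2-1=\chi f(s,t)+O(\varepsilon),\qquad(1-\chi_0)\Gamma+g_i=O(\varepsilon).\tag{13}$$

A direct computation gives
$$d\,\Gamma=4s-\frac{1-s}{1+s}\,\bar t.$$
By (13) and the support of $\chi$, the last term is at most $7\eta_0+O(\varepsilon)\le1/2$ in absolute value. Also $d\le2$. So if $|s|\ge1/4$, then $\Gamma$ has the sign of $s$ and $|\Gamma|\ge1/4$.

If $|s|\ge3/8$, then $\chi_0=0$, and (13) contradicts $|g_i|\le\eta_0$. Hence $|s|<3/8$, and (13) gives $d\in[\frac12,2]$. Therefore $\chi=1$ and $t=\bar t=f(s,t)+O(\varepsilon)$.

Finally, if $|s|\le1/4$, then $\chi_0=1$ and so $g_i=O(\varepsilon)$. Otherwise, by (9), the terms $(1-\chi_0)\Gamma$ and $g_i$ do not have opposite signs, and again $g_i=O(\varepsilon)$. ∎

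For $k\le1$ we need a random function $f$ for which the curve $t=f(s,t)$ is hard to locate. Fix three smooth functions on $\mathbb R$:

- $\varphi\ge0$, with compact support in $(-1,1)$ and $\sum_{j\in\mathbb Z}\varphi(x-j)=1$;
- $\beta$, with values in $[0,1]$, support in $[-1,1]$ and $\beta=1$ on $[-\frac12,\frac12]$;
- $\sigma$, equal to $-1$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$.

Let $h\in(0,1]$, let $N\ge1$ be an integer, and let $\eta\in(0,1/4]$ be a small constant. Take independent uniform signs $\xi_{j,l}$ for $j\in\mathbb Z$ and $1\le l\le N$. Set $r_1=h$, $r_{l+1}=\eta r_l^p/4$ and $\gamma_0=0$, and define

$$\Xi_l(s)=\sum_j\xi_{j,l}\,\varphi(s/h-j),\qquad\gamma_l=\gamma_{l-1}+4r_{l+1}\Xi_l,$$

$$f(s,t)=\sum_{l=1}^N4r_{l+1}\,\Xi_l(s)\,\beta\Big(\frac{t-\gamma_{l-1}(s)}{r_l}\Big).\tag{14}$$

For $1\le l\le N+1$, let $\mathcal T_l$ be the closed tube $\{(s,t)\mid|t-\gamma_{l-1}(s)|\le r_l\}$. On $\mathcal T_{l+1}$ we have $|t-\gamma_{l-1}(s)|\le5r_{l+1}<r_l/2$. So the tubes are nested, and the $l$th cut-off in (14) equals $1$ near $\mathcal T_{l+1}$.

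The *depth* $D$ of a point is the number of tubes containing it. Near the point, $f=0$ if $D=0$, and $f=\gamma_N$ if $D=N+1$. In the other cases, $f$ is the sum of $\gamma_{D-1}$ and the $D$th term of (14). Since $|\gamma_l|$ and $|\gamma_l'|$ are $O(\eta)$, we obtain, uniformly in $h$ and $N$,

$$\|f\|_{C^1}=O(\eta),\qquad|\partial_t^{\,j}f|=O(\eta)\quad(0\le j\le p).\tag{15}$$

Take $\eta$ so small that $|f|\le1/2$ and $|\partial_tf|\le1/2$. As $f(s,\gamma_N(s))=\gamma_N(s)$, we then have

$$|t-\gamma_N(s)|\le2|t-f(s,t)|.\tag{16}$$

Now consider a sequence of points $(s_q,t_q)$, $q=1,\dots,T$, with depths $D_q$ and *columns* $j_q=\lfloor s_q/h\rfloor$. We say that the $q$th point *exposes* the signs $\xi_{j_q,l}$ and $\xi_{j_q+1,l}$ for $l\le\min\{D_q,N\}$. These signs determine $f$ near the point. Let $D_q^-$ be the largest depth of an earlier point whose column differs from $j_q$ by at most $1$, and let $D_q^-=0$ if there is no such point. Put $X_q=\max\{D_q-D_q^-,0\}$.

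**Lemma 5.1** *If each point is chosen as a function of the signs exposed before it, then $\mathbb E\sum_{q=1}^TX_q\le2T$.*

*Proof* Expose the signs for the $q$th point level by level. Level $l$ is exposed exactly when the point lies in $\mathcal T_l$, and this event depends only on the lower levels. Hence the signs not yet exposed remain independent and uniform.

Let $D_q^-<l\le N$, and suppose that the point lies in $\mathcal T_l$. Neither of its two signs of level $l$ has been exposed before. One of them has weight at least $1/2$ in $\Xi_l(s_q)$, and changing it moves $\gamma_l(s_q)$ by at least $4r_{l+1}$. So the point lies in $\mathcal T_{l+1}$ with conditional probability at most $1/2$. Therefore $\Pr(X_q\ge j)\le2^{1-j}$ for $j\ge1$, and $\mathbb EX_q\le2$. ∎

**Theorem 5.1** *For every $\mathcal K$ as in (2) and every $p\ge1$, there are $\rho_0,L_0,\varepsilon_0,c>0$ with the following property. Let $\rho\le\rho_0$, $L\ge L_0$ and $\varepsilon\le\varepsilon_0$. Suppose that a randomized algorithm makes at most $T$ queries and, for every $C^\infty$ mapping in $\mathcal F_p(\rho,L)$, returns an $\varepsilon$-solution with probability at least $1/2$. Then $T\ge c\,R_{k,p}(\varepsilon)$.*

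*Proof* At the cost of one more query, we assume that the output is the last point queried. In Cases 1–3 we draw $F$ at random. By averaging, it then suffices to consider a deterministic algorithm that succeeds with probability at least $1/2$. The constant $\eta$ is always small enough for the norm bounds in Proposition 5.1.

*Case 1* $k=0$. Take (14) with $h=1$, put $t=\langle\zeta,e^1\rangle-1$, and let
$$F(\zeta)=\zeta-(1+f(0,t))e^1.$$
This mapping is strongly monotone with modulus $1/2$, so it satisfies (3) with modulus $1/(2m)$. By (15), it belongs to a fixed class $\mathcal F_p(\rho_0,L_0)$. Since $\zeta-F(\zeta)\in\mathcal K$, an $\varepsilon$-solution has $|t-f(0,t)|\le\varepsilon$.

Choose the largest $N$ with $r_{N+1}\ge2\varepsilon$. Then $N=\Omega(R_{0,p}(\varepsilon))$. By (16), success requires a point $(0,t)$ of depth $N+1$, and hence $\sum_qX_q\ge N+1$. Lemma 5.1 and Markov's inequality give $T\ge(N+1)/4$.

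*Case 2* $k=1$, $p\ge2$. Let $h=1/(8M)$, where $M$ is the largest integer for which $\eta h^p>c_0\varepsilon$. Draw $j^*$ uniformly from $\{0,\dots,M-1\}$, and apply Proposition 5.1 with
$$f=0,\qquad g(s,t)=\eta h^p\sigma(s/h-j^*).$$
Every $\varepsilon$-solution lies in column $j^*$. The answer in any other column $j$ depends only on the sign of $j-j^*$. So the run up to the first query in column $j^*$ is determined by a binary string of length less than $T$. The probability of success is therefore at most $2^T/M$, and $T=\Omega(\log(1/\varepsilon))$.

*Case 3* $k=p=1$. Let $M=4^N$ and $h=1/(8M)$, so that $r_{N+1}=\frac18(\eta/16)^N$. Choose the largest $N$ with $\eta r_{N+1}>4c_0\varepsilon$. Then $N=\Omega(\log(1/\varepsilon))$. Draw $j^*$ uniformly from $\{0,\dots,M-1\}$, independently of the signs. Apply Proposition 5.1 with $f$ from (14) and
$$g(s,t)=\eta r_{N+1}\,\sigma(s/h-j^*)\,\beta\Big(\frac{t-\gamma_N(s)}{r_{N+1}}\Big).$$
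This function satisfies (9) and $\|g\|_{C^1}=O(\eta)$.

Call a query a *hit* if its depth is $N+1$. At an $\varepsilon$-solution, (16) shows that the last factor of $g$ equals $1$, so the solution is a hit in column $j^*$. Near a query that is not a hit, $g$ vanishes. At a hit in a column $j\ne j^*$, the answer depends on $j^*$ only through the sign of $j-j^*$. All answers are determined by $j^*$ and the exposed signs, so Lemma 5.1 applies conditionally on $j^*$.

Call a hit *new* if its column is more than $2T$ away from the columns of all earlier new hits. Starting from a hit $q$, pass to an earlier query attaining $D_q^-$, and continue until a query with $D^-=0$ is reached. The sum of the $X$'s along this chain is at least $N+1$, and its columns stay within distance $T$ of $j_q$. Hence the chains of distinct new hits are disjoint. By Lemma 5.1, the probability of more than $N$ new hits is at most $2T/N^2$.

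Now fix all the signs, and consider a value of $j^*$ for which the run succeeds with at most $N$ new hits. Some new hit lies within $2T$ of $j^*$. Let the $l$th new hit be the first that does. Every earlier hit is within $2T$ of a new hit that is either itself or precedes it, and that new hit is more than $2T$ from $j^*$. The two therefore lie strictly on the same side of $j^*$.

It follows that the run up to the $l$th new hit is determined by $l-1$ bits, one for each earlier new hit. There are fewer than $2^N$ such strings, and each leaves at most $4T+1$ possibilities for $j^*$. Altogether,
$$\frac12\le\frac{2T}{N^2}+\frac{(4T+1)2^N}{4^N}.$$
For large $N$ this forces $T\ge N^2/8$.

*Case 4* $k\ge2$. Let $h=1/(4M)$, where $M$ is the largest integer for which $\eta h^p>kc_0\varepsilon$. Let $v$ be as in Lemma 2.4. For $r\in\mathbb Z^k$, let $\bar r$ be the nearest point of $\{1,\dots,M\}^k$. Apply Proposition 5.1 with $f=0$ and
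$$g(s,t)=-\eta h^p\sum_{r\in\mathbb Z^k}v(\bar r)\prod_{i=1}^k\varphi(s_i/h-r_i).$$
Here $\|g\|_{C^p}=O(\eta)$. If $s_i\ge1/4$, every contributing $r$ has $\bar r_i=M$, and hence $v_i(\bar r)\le0$. If $s_i\le-1/4$, then $\bar r_i=1$ and $v_i(\bar r)\ge0$. Thus (9) holds.

A query to $F$ can be answered with $2^k$ evaluations of $v$, at the points $\bar r$ given by the vertices of one grid cube. No two of these values are opposite unit vectors. If none is zero, then $\|g(s,t)\|_1=\eta h^p>kc_0\varepsilon$. So querying an $\varepsilon$-solution reveals a zero of $v$.

By repeating the algorithm until this happens, we find a zero with at most $2^{k+1}T$ expected evaluations of $v$. Lemma 2.4 gives $T=\Omega(M^{k-1})=\Omega(\varepsilon^{-(k-1)/p})$. ∎

Say that a class *admits linear convergence* if some method finds an $\varepsilon$-solution with $O(\log(1/\varepsilon))$ evaluations, uniformly over the class. Theorems 4.1 and 5.1 give the following characterization.

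**Corollary 5.1** *Let $\rho\le\rho_0$ and $L\ge L_0$, with the constants of Theorem 5.1. The class $\mathcal F_1(\rho,L)$ admits linear convergence if and only if $\mathcal K$ is polyhedral. For $p\ge2$, the class $\mathcal F_p(\rho,L)$ admits linear convergence if and only if $\mathcal K$ has at most one non-polyhedral block.*

## 6. Affine problems

An affine mapping is identified by $n+1$ evaluations, so Theorem 5.1 says nothing about it. Nevertheless, the triangular structure behind (11) also produces computational hardness.

We use the Pure-Circuit problem, which is PPAD-complete [9, Theorem 2.1]. It was applied to affine variational inequalities on non-Euclidean balls in [1]. An instance is a set of nodes, each of which is the output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
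- A PURIFY gate has input $u$ and outputs $v,w$. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 6.1** *Let $\mathcal K=(\mathcal K^3)^k$, with $k$ part of the input. It is PPAD-hard to find a $\frac1{20}$-solution for a rational affine mapping $F$. This holds even if the coefficients of $F$ are bounded by an absolute constant and $F$ has the uniform Jordan P-property with modulus $\Omega(k^{-2})$.*

*Proof* Use one block $[a_w,b_w,d_w]$ for each node $w$, put $s_w=b_w-1$, and define
$$F_w(\zeta)=[a_w-\ell_w,\ b_w-2,\ d_w].$$
For a NOR gate, set $\ell_w=-40(s_u+s_v+1)$. For a PURIFY gate, set $\ell_v=40s_u+20$ and $\ell_w=40s_u-20$. The argument leading to (12) applies with $m=k$ and $c_1^2=O(k)$, and gives the stated modulus.

In standard coordinates, $\zeta_w-F_w(\zeta)=(\ell_w/2,\ell_w/2,2)$. By Lemma 2.1(c), the last coordinate of its projection is $1+\ell_w/\sqrt{\ell_w^2+16}$. Every $\frac1{20}$-solution therefore satisfies
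$$\Big|s_w-\frac{\ell_w}{\sqrt{\ell_w^2+16}}\Big|\le\frac1{20}\quad\text{for all }w.$$
Give $w$ the value $1$ if $s_w\ge0.9$, the value $0$ if $s_w\le-0.9$, and $\bot$ otherwise. We always have $|s_w|\le1.05$. Moreover, $\ell_w\ge16$ forces the value $1$, and $\ell_w\le-16$ forces the value $0$.

At a NOR gate, two inputs equal to $0$ give $\ell_w\ge32$, and an input equal to $1$ gives $\ell_w\le-34$. At a PURIFY gate, one of $|\ell_v|,|\ell_w|$ is at least $20$. If $|s_u|\ge0.9$, then both $\ell_v$ and $\ell_w$ have the sign of $s_u$ and absolute value at least $16$. So all gates are satisfied. ∎

## 7. Conclusions

For Lipschitz mappings with the uniform Jordan P-property, of any fixed integer order of smoothness, we have determined the optimal order of the number of evaluations needed to solve the SOCCP. The upper bounds hold for all values of $\rho$ and $L$, and the lower bounds hold once $\rho$ is small and $L$ is large. Each non-polyhedral block, whatever its size, contributes one dimension of a Brouwer problem. Neither derivatives nor randomization improve the order in $\varepsilon$.

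Three questions remain open. We have not bounded the arithmetic work of Algorithm 4.1; Theorem 6.1 limits what is possible when $k$ grows, but it leaves room for an efficient implementation at fixed $k$. We have not determined the optimal dependence on $n$, $\rho$ and $L$. Finally, Lemma 3.1 is specific to cones of rank two, and we do not know the corresponding exponent for the cone of positive semidefinite matrices.
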